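# A many-server vacation queueing system with impatient customers: a $\log^{3/2}$ law for constant vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a queue with Poisson arrivals, a large number $N$ of servers taking vacations of length one, and customers whose patience has a bounded, possibly zero, hazard rate. For multiple vacations and exponential service, the mean queue length is of order $(1-\rho)^{-1}\log^{3/2}(2+N(1-\rho)^2)$, uniformly over loads $\rho$ between a fixed $\rho_0>0$ and $1-N^{-1/2}$. The $1/(1-\rho)$ bound, which holds uniformly in $N$ without vacations, therefore fails. The lower bound extends to i.i.d. integer-valued vacations and to service times with finite mean and a regular density, heavy tails included. For such service times we match it at fixed load and unit vacations, under a positivity condition on the density, if patience has finite mean and a small enough hazard rate. For single vacations and exponential service, the order is again $\log^{3/2}N$ at any fixed load close enough to one, provided the hazard rate of patience does not exceed the service rate.

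## 1 Introduction

A server is on vacation when it attends to work other than the customers under study. Boumahdaf [3] models in this way a real-time packet stream that shares a link with secondary flows. The packets are impatient, and a vacation is a transmission of secondary traffic. That paper writes the single-server workload as a non-monotone stochastic recursion and, following Moyal [13], gives a condition for a partial form of stability. For Poisson arrivals it obtains an integral equation and a tail equivalence. The underlying question is how much delay and loss the vacations cause. We take up this question for $N$ servers and vacations of constant length, as when secondary packets have a fixed size.

Constant vacations look harmless. In the $M/GI/1$ queue with multiple vacations they minimise the mean delay among vacations of a given mean, by the decomposition theorem [5]. Without vacations, the mean queue length at load $\rho$ is $O(1/(1-\rho))$ uniformly in $N$, under a moment condition [12]. The same holds for exponential service and short exponential vacations (Remark 4.1). We show that for constant multiple vacations and exponential service the true order is

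$$\Lambda=\frac1{1-\rho}\,\log^{3/2}\!\big(2+N(1-\rho)^2\big),$$

from fixed load up to the Halfin–Whitt regime (Theorems 4.1 and 4.2). In a large system, constant vacations can thus be worse than exponential ones by an unbounded factor. Theorems 4.1 and 4.3 treat non-exponential service, with restrictions for the upper bound. Theorem 5.1 treats the single-vacation policy of [3], with exponential service. There the lower bound needs $\rho$ close to one, and the upper bound needs abandonment to be no faster than service. Our constants are not explicit.

Markovian multi-server vacation queues go back to Levy and Yechiali [11], and Altman and Yechiali [1] added impatience. Atar, Karmakar and Lipshutz [2] obtain heavy-traffic limits for the joint dynamics of customers and servers. Williams, Harchol-Balter and Wang [16] show that deterministic setup times are much worse than exponential ones. Setups are triggered by arrivals, which is a different mechanism from ours.

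The closest work is that of Coffman, Gilbert and Shor [4]; see [8] for related matching models. They keep $m$ points on a circle, repeatedly delete the first point after a uniform location, and insert an independent uniform point. The mean search distance is of order $m^{-1}\log^{3/2}m$, so the exponent $3/2$ is not new in itself. The return times of our servers, taken modulo one, resemble their points. In the queue, however, delays feed back into the times at which servers are released, customers abandon, and the number of points fluctuates. We deal with this by a variational formula for the number of vacations, combined with planar matching theorems [10, 14, 15]. Under single vacations servers also wait for customers, which has no counterpart in [4], and the formula fails. We replace it by a Lyapunov functional built from nested intervals.

Section 2 describes the model and Section 3 states the estimates that come from matching. Sections 4 and 5 treat multiple and single vacations. The main proofs are in the Appendix.

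## 2 Description of the model

### 2.1 Description of the probability space

Customers arrive at the points $T_i$ of a Poisson process of rate $\lambda$ and are served first-in-first-out by $N$ servers. The service times $\sigma_i$ are i.i.d. with distribution $B$, tail $\bar B$ and mean $1/\mu<\infty$. The patience times $D_i\in(0,\infty]$ are i.i.d., and the three sequences are independent. A customer whose service has not begun by $T_i+D_i$ is lost. We assume throughout:

**H.1** $B$ has a density $b$ with $b^*:=\sum_{k\ge0}\sup_{[k,k+1)}b<\infty$.

**H.2** $\mathbb P(D_i>t)=\exp(-\int_0^t h)$, where $0\le h\le\gamma<\infty$.

A server that completes a service and finds nobody waiting takes a vacation, of length one unless stated otherwise. If nobody is waiting on its return, it takes another vacation (*multiple vacations*) or stays idle until a customer comes (*single vacations*). At time $0$ the system is empty and every server begins a vacation.

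Put $R=\lambda/\mu$, $\rho=R/N$ and $m=N-R$. We fix $\rho_0>0$ and assume $\rho_0\le\rho\le1-N^{-1/2}$. Thus $\Lambda=(N/m)\log^{3/2}(2+m^2/N)$. We also write $\kappa=\log^{3/2}N$.

At time $t$, let $Q(t)$ be the number of waiting customers, and let $X(t),Y(t),I(t)$ be the numbers of servers that are busy, on vacation and idle. Put $n=Q+X$. Let $A,F,L,U$ count arrivals, completions, losses and vacation starts. All processes are right-continuous. We write $g(s,t]=g(t)-g(s)$ and $\nabla g(t)=g(t)-g(t-1)$. We study the long-run averages

$$q_T=\frac1T\int_0^T\mathbb EQ(t)\,dt,\qquad \underline q=\liminf_{T\to\infty}q_T,\qquad \bar q=\limsup_{T\to\infty}q_T .$$

The mean waiting time per arrival is $q_T/\lambda$. Losses have an intensity $\alpha(t)\le\gamma Q(t)$. If also $h\ge\gamma_0>0$, the loss probability $\mathbb EL(T)/(\lambda T)$ lies between $\gamma_0q_T/\lambda$ and $\gamma q_T/\lambda$.

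Positive constants $c,C$ depend only on $\rho_0,B,\gamma$ unless indicated, and $\asymp$ means equality up to such constants. All statements are for $N$ large enough. The symbols $o(\cdot)$ and $O(\cdot)$ in the proofs refer to $T\to\infty$ with $N$ fixed. Since $Tq_T$ is nondecreasing, $T$ may be restricted to any arithmetic progression of integers.

### 2.2 The workload sequence and the vacation process

Under multiple vacations, let $W_i$ list in increasing order the times, measured from $T_i$, at which the servers become available to customer $i$. Its first coordinate $w_i$ is the offered waiting time, and

$$W_{i+1}=\operatorname{sort}\big\langle W_i+\sigma_i\mathbf 1_{w_i<D_i}(1,0,\dots,0)-(T_{i+1}-T_i)(1,\dots,1)\big\rangle ,$$

where $\langle\cdot\rangle$ replaces each negative coordinate $x$ by $x-\lfloor x\rfloor$. In particular $w_i$ depends only on the arrival times and on the marks of earlier customers. Like the recursion of [3], this one is not monotone. We therefore count vacations instead. Under either policy, $Y=\nabla U$ and

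$$Q-I=n-N+\nabla U. \tag{2.1}$$

Call a set of times *separated* if its points are at mutual distance at least one.

**Proposition 2.1.** *(i) If all vacations have integer lengths, then $\sum_{s\in S}Y(s)\le\int_0^TY+N$ for every separated $S\subset[0,T)$.*

*(ii) Under multiple unit vacations there is a separated set $S_T\subset[0,T)$ of vacation starting times such that every vacation begun before $T$ is in progress at a point of $S_T$. Moreover $Q=0$ on $S_T$, and*

$$U(T-)=\sum_{s\in S_T}Y(s)=\max_S\sum_{s\in S}Y(s)=\max_S\sum_{s\in S}\big(N-n(s)\big), \tag{2.2}$$

*where $S$ ranges over the separated subsets of $[0,T)$.*

*Proof.* A vacation $[u,u+j)$ contains at most $j$ points of $S$, and at most $N$ vacations straddle $T$. This gives (i). For (ii), select the last vacation start before $T$. After selecting $s$, select the last start in $[0,s-1]$, if there is one. The intervals $(s-1,s]$ cover all starts, and a vacation starts only when $Q=0$. Finally $N-n=Y-Q\le Y$, with equality on $S_T$. ∎

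## 3 The infinite-server queue along separated sets

Extend the marked arrival process to negative times by fictitious customers. Let $n^\infty$ be the resulting stationary $M/GI/\infty$ queue. Its departure process $F^\infty$ is Poisson of rate $\lambda$, and $n^\infty(t)$ is Poisson of mean $R$. Put

$$Z=n^\infty-R,\qquad \xi=n-n^\infty,\qquad \phi_K=\sqrt{\lambda K}\,\log^{3/4}K .$$

Formula (2.2) calls for bounds on sums of $Z$ over separated sets. Call $[k,k+1)$ *row* $k$, and call $x$ the *phase* of its point $k+x$. Over consecutive occupied rows, the phases of a separated set are nondecreasing. Once the rows are stacked, the set becomes a monotone curve, and two classical results apply.

**Up-right matching** [10, 14, 15]. For independent Poisson processes $P,P'$ of intensity $\nu\ge2$ on the unit square,

$$\mathbb E\sup_{E}|P(E)-P'(E)|\asymp\sqrt\nu\,\log^{3/4}\nu, \tag{3.1}$$

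where $E$ ranges over the sets $\{(x,y):x\le f(y)\}$ with $f$ nondecreasing. The usual statement counts unmatched points in samples of fixed size. Hall's theorem and conditioning give this form.

**Minimax matching** [10]; see also [6, Theorem 1.1]. With probability at least $1-C\nu^{-5}$, the empirical measure of $\nu$ independent uniform points in the unit square can be transported to Lebesgue measure with no mass moving further than $C\nu^{-1/2}\log^{3/4}\nu$.

We use them through four lemmas.

**Lemma 3.1.** *Let $\tilde\Pi_1,\dots,\tilde\Pi_K$ be independent compensated Poisson processes of any rate $\lambda\ge K\ge2$. For either sign, and with absolute constants,*

$$\mathbb E\sup_{0\le x_1\le\dots\le x_K\le1}\ \pm\sum_k\tilde\Pi_k(x_k)\asymp\phi_K .$$

**Lemma 3.2.** *There is $K_0$ such that, for $K_0\le K\le\lambda/2$, one can choose times $t_k^*\in[k,k+1)$, $1\le k\le K$, depending only on the arrival times, with*

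$$t^*_k-t^*_{k-1}\ge1+\frac1{2K}\qquad\text{and}\qquad \mathbb E\sum_kZ(t_k^*)\le-c\,\phi_K .$$

**Lemma 3.3.** *For each $\theta\in(0,1]$, with $S$ ranging over the separated subsets of $[0,T)$,*

$$\mathbb E\sup_S\Big[\Big|\sum_{s\in S}Z(s)\Big|-\theta m\,(T-|S|)\Big]\le C_\theta\Lambda T+o(T).$$

**Lemma 3.4.** *Let $\Pi$ be a Poisson process of rate $\lambda$ and let $2\le K\le\lambda/\kappa$ be an integer. Put $\Gamma=C\sqrt{\lambda K\kappa}$ for a suitable $C$. With probability at least $1-N^{-4}$, there is a $\Gamma$-Lipschitz function $\beta$ on $[-1,K]$ such that*

$$|\Pi(0,t]-\lambda t-\nabla\beta(t)|\le\Gamma/K\qquad(0\le t\le K).$$

## 4 The case of multiple vacations

### 4.1 A lower bound for $M/GI/N+GI$

**Theorem 4.1.** *Under multiple vacations, $\underline q\ge c\Lambda$. This remains true if the vacation lengths are i.i.d. positive integers, independent of the input.*

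### 4.2 Case of exponentially distributed service times

**Theorem 4.2.** *Under multiple unit vacations and exponential service,*

$$c\Lambda\le\underline q\le\bar q\le C\Lambda\qquad\text{uniformly in }\ \rho_0\le\rho\le1-N^{-1/2}.$$

*If $h$ is also bounded away from zero, the long-run loss probability is of order $\Lambda/N$.*

**Remark 4.1.** Let $\mu\le1$ and replace the unit vacations by exponential ones of mean one. While $Q>0$, each server takes a waiting customer at rate at least $\mu$. So $Q$ is dominated by an $M/M/1$ queue with rates $\lambda$ and $\mu N$, and $\bar q\le\rho/(1-\rho)$ under either policy.

For exponential service we use the following coupling. Each customer carries a Poisson clock of rate $\mu$, started on arrival. The customer leaves the infinite-server queue at the first ring, and completes the real service at the first ring after that service begins. Then

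$$d\xi=(-\mu\xi+\mu Q-\alpha)\,dt+dM \tag{4.1}$$

for a martingale $M$ with the same jumps as $\xi$. We need the following bounds.

**Lemma 4.1.** *Assume exponential service and unit vacations, under either policy.*

*(i) The mean number of jumps of $\xi$ in $[0,T]$ is at most $CTq_T+O(1)$, and so is $\sum_{k<T}\mathbb E\sup_{[k,k+1]}|\xi|$.*

*(ii) We have*

$$\int_0^T\mathbb E[Q^2;Y>0]\,dt\le CNT+O(1),\qquad\int_0^T\mathbb E[Q;Y=0]\,dt\le CNT/m+O(1).$$

### 4.3 Case of general service times

The next result covers, for example, lognormal service times and Pareto service times with finite mean.

**Theorem 4.3.** *Consider multiple unit vacations at a fixed load $\rho<1$. Suppose that $b$ is bounded away from zero on some interval of length $4$. There is $\gamma_*=\gamma_*(B,\rho)>0$ such that, if $\gamma\le\gamma_*$ and $\mathbb ED_1<\infty$, then $\underline q$ and $\bar q$ are of order $\log^{3/2}N$. The constants may depend on $\rho$ and $\mathbb ED_1$.*

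## 5 The case of single vacations

**Theorem 5.1.** *Consider single unit vacations, exponential service and a fixed load $\rho<1$, with $N$ large enough depending on $\rho$.*

*(i) There is $\rho_*=\rho_*(\mu)<1$ such that $\underline q\ge c(1-\rho)^{-1}\log^{3/2}N$ whenever $\rho>\rho_*$.*

*(ii) If $h\le\mu$, then $\bar q\le C_\rho\log^{3/2}N$.*

**Remark 5.1.** We do not determine the full range of loads on which the lower bound holds. Nor do we know whether the restrictions on the hazard rate in Theorems 4.3 and 5.1(ii) can be removed.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Cut each of the $K$ copies of $[0,1]$ into $K$ equal cells, and put $\nu=\lambda/K\ge1$. By Doob's inequality, the oscillation $O$ of $\tilde\Pi_k$ on a cell satisfies $\mathbb Ee^{O/\sqrt\nu}\le C$. There are at most $4^K$ nondecreasing choices of one cell per copy. The bound $\mathbb E\max_j\eta_j\le\log\sum_j\mathbb Ee^{\eta_j}$ then shows that restricting the $x_k$ to multiples of $1/K$ lowers the expectation by at most $CK\sqrt\nu$. So it suffices to treat the restricted problem.

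Call $\{(k,i):i\le i_k\}$ a *staircase* if $0\le i_1\le\dots\le i_K\le K$. For a centred variable $\eta$, place i.i.d. copies in the cells. Let $\Phi(\eta)$ be the expected maximum, over staircases, of the absolute value of their sum. The complement of a staircase, rotated by a half-turn, is a staircase. Hence both signs in the lemma give the same expectation. By symmetrisation it remains to prove

$$\Phi(\eta_\nu)\asymp\sqrt\nu\,K\log^{3/4}K\qquad(\nu\ge1),$$

where $\eta_\nu$ is the difference of two independent Poisson variables of mean $\nu$.

By (3.1), for $2/K^2\le\delta\le1$,

$$\Phi(\eta_\delta)\le C\sqrt\delta\,K\log^{3/4}K,\qquad \Phi(\eta_1)\ge cK\log^{3/4}K-CK. \tag{A.1}$$

For the second bound, each set in (3.1) differs from a staircase only within a monotone chain of at most $2K$ cells, and there are at most $4^K$ such chains.

We use the comparison principle [9, Lemma 4.6]. If $\eta,\eta'$ are symmetric, $a\ge1$, and $\mathbb P(|\eta|>t)\le a\,\mathbb P(|\eta'|>t)$ for all $t>0$, then $\Phi(\eta)\le a\Phi(\eta')$.

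For $\nu\ge1$ and $s\ge0$ we have $\mathbb Ee^{s\eta_\nu/\sqrt\nu}\le\exp(e^s)$. Hence $\mathbb P(|\eta_\nu|>t\sqrt\nu)\le2(e/t)^t$ for $t\ge1$. Also $\mathbb P(|\eta_\delta|\ge j)\ge e^{-2}(\delta/j)^j$. So for each $\delta\in(0,1]$ there is $t_\delta$ such that

$$\mathbb P(|\eta_\nu|>t\sqrt\nu)\le\mathbb P(2|\eta_\delta|>t)\qquad(t\ge t_\delta,\ \nu\ge1).$$

Taking $\delta=1$ gives $\Phi(\eta_\nu)\le C\sqrt\nu\,\Phi(\eta_1)$, which is the upper bound.

Let $\epsilon$ be a symmetric sign. Splitting $\eta_1$ according to whether $|\eta_1|\le t_\delta$ gives $\Phi(\eta_1)\le t_\delta\Phi(\epsilon)+2\Phi(\eta_\delta)$. For a small fixed $\delta$, (A.1) yields $\Phi(\epsilon)\ge cK\log^{3/4}K$ when $K$ is large. For bounded $K$ this is trivial. By Jensen's inequality, $\Phi(\eta_\nu)\ge\mathbb E|\eta_\nu|\,\Phi(\epsilon)\ge c\sqrt\nu\,\Phi(\epsilon)$. ∎

### A.2 Proof of Lemma 3.2

Let $\mathcal A$ be the $\sigma$-field of the arrival times and $\tilde A$ the compensated arrival process. Put

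$$\zeta(t)=\mathbb E[Z(t)\mid\mathcal A]=\int_{-\infty}^t\bar B(t-u)\,d\tilde A(u),\qquad\chi(t)=\int_{-\infty}^tb(t-u)\,d\tilde A(u).$$

Then $d\zeta=d\tilde A-\chi\,dt$. Let $a_k=k+(k-1)/(2K)$. Lemma 3.1 at rate $\lambda/2$ provides $\mathcal A$-measurable $0\le y_1\le\dots\le y_K\le1/2$ with $\mathbb E\sum_k\tilde A(a_k,a_k+y_k]\le-c\phi_K$.

Set $t_k^*=a_k+y_k$. We have $\mathbb E\zeta(a_k)=0$, and each set $\{k:y_k>y\}$ is a final segment. Hence

$$\mathbb E\sum_k\zeta(t_k^*)\le-c\phi_K+\int_0^{1/2}\mathbb E\max_j\Big|\sum_{k\ge j}\chi(a_k+y)\Big|\,dy .$$

Each inner sum has the form $\int f\,d\tilde A$, with $0\le f\le b^*$ and $\int f\le K$. Its log-Laplace transform is at most $b^*\lambda Ks^2$ for $|s|\le1/b^*$. The expected maximum is therefore at most $C\sqrt{\lambda K\log K}$, which is below $c\phi_K/2$ for $K\ge K_0$. ∎

### A.3 Proof of Lemma 3.3

Consider a block of $K$ rows, where $2\le K\le\lambda$. Define

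$$\Delta=\max_k|Z(k)|+\sup\Big|\sum_{k=i}^jZ(k,k+x_k]\Big|,$$

where the supremum is over intervals of rows in the block and nondecreasing phases.

The increments of $Z$ are those of $A-F^\infty$. For each of these Poisson processes, let $\Sigma$ be the supremum in Lemma 3.1 with absolute values. Extending the phases by $0$ and $1$ shows that a sum over $[i,j]$ is at most $2\Sigma$ in absolute value. Adding a point changes $\Sigma$ by at most one, so the concentration inequality for Poisson functionals [17] gives

$$\log\mathbb Ee^{s(\Sigma-\mathbb E\Sigma)}\le\lambda Ks(e^s-1)\qquad(s\ge0).$$

Take $s=\log^{3/4}K/\sqrt{\lambda K}$. Lemma 3.1, the Poisson law of $n^\infty(k)$ and Hölder's inequality give $\mathbb Ee^{s\Delta}\le\exp(C\log^{3/2}K)$. Thus, for a large constant $C_1$,

$$\mathbb E(\Delta-C_1\phi_K)^+\le\phi_K/K .$$

If $S$ leaves $j$ rows of the block empty, its points there form at most $j+1$ runs with nondecreasing phases. The sum of $Z$ over these points then differs from the sum of $Z(k)$ over the block by at most

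$$(j+1)\Delta\le(j+1)C_1\phi_K+(K+1)(\Delta-C_1\phi_K)^+ .$$

There are $T-|S|$ empty rows in all. Also $\mathbb E|\sum_{k<T}Z(k)|=o(T)$, because the covariance of $Z$ tends to zero. Summing over blocks,

$$\mathbb E\sup_S\Big[\Big|\sum_SZ\Big|-C_1\phi_K(T-|S|)\Big]\le C\phi_KT/K+o(T).$$

If $m^2/N$ exceeds a large constant depending on $\theta$, take the largest $K$ with $C_1\phi_K\le\theta m$. Then $2\le K\le\lambda$ and $K\ge c_\theta m/\Lambda$, which gives the lemma. Otherwise $\Lambda\ge c_\theta\sqrt N$, and the bound $\mathbb E\sup_{[0,1]}|Z|\le C\sqrt N$ suffices. ∎

### A.4 Proof of Lemma 3.4

Send each point $k+x$ of $\Pi$, $0\le k<K$, to $(x,(k+u)/K)$, with independent uniform variables $u$. This gives a Poisson process of intensity $\lambda K$ on the unit square. Let $\nu$ be its number of points, and put $r=C\sqrt{\kappa/(\lambda K)}$, so that $\lambda r\ge\kappa$. With probability at least $1-N^{-4}$:

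- $|\nu-\lambda K|\le C\sqrt{\lambda K\log N}$;
- every subinterval of $[0,K]$ of length $2r$ contains at most $C\lambda r$ points of $\Pi$;
- the points can be transported to $\nu$ times Lebesgue measure with displacements at most $r$.

Let $p_k$ be the density of the horizontal projection of the transported mass of row $k$. The mass of rows $0,\dots,k$ fills the square below height $(k+1)/K-r$ and stays below height $(k+1)/K+r$. Hence

$$\beta'(k+x):=\sum_{j\le k}(p_j(x)-\lambda)$$

is bounded in absolute value by $\nu r+|\nu-\lambda K|\le\Gamma$. Put $\beta=0$ on $[-1,0]$. Each row keeps its total mass, so for $t=k+x$,

$$\nabla\beta(t)+\lambda t=\Pi(0,k]+\int_0^xp_k .$$

This differs from $\Pi(0,t]$ by at most the number of points within distance $r$ of $t$, hence by at most $C\lambda r\le\Gamma/K$. ∎

### A.5 Proof of Theorem 4.1

Service starts are counted by $A-Q-L$. A customer's service time is independent of the arrival times and of whether and when that service starts. Hence, under either policy,

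$$\mathbb E[X(t)\mid\mathcal A]=\mathbb E\Big[\int_{[0,t]}\bar B(t-u)\,d(A-Q-L)(u)\,\Big|\,\mathcal A\Big].$$

Integrating in $t$ and using $\mathbb EL(T)\le\gamma Tq_T$ gives

$$\mathbb E\int_0^TX=\int_0^T\bar B(u)\,\mathbb E(A-Q-L)(T-u)\,du\ge RT-(1+\gamma/\mu)Tq_T-o(T). \tag{A.2}$$

Integrating the $dQ$ term by parts and dropping nonpositive terms gives instead

$$\mathbb E[X(t)\mid\mathcal A]\le R+\zeta(t)+\int_0^tb(t-u)\,\mathbb E[Q(u)\mid\mathcal A]\,du .$$

Cut $[0,T)$ into blocks of $K+1$ rows. Let $S$ consist of the times given by Lemma 3.2 in each block. It is separated and $\mathcal A$-measurable, and $\sum_{s\in S}b(s-u)\le b^*$ for all $u$. Since $Y=N-X$,

$$\mathbb E\sum_SY\ge\frac{T}{K+1}(mK+c\phi_K)-b^*Tq_T .$$

By Proposition 2.1(i) and (A.2), the left side is at most $mT+(1+\gamma/\mu)Tq_T+o(T)$. Therefore

$$(1+\gamma/\mu+b^*)\,\underline q\ge\frac{c\phi_K-m}{K+1}.$$

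Take the least $K\ge K_0$ with $c\phi_K\ge2m$. Since $m^2\ge N$, we have $K\le Cm/\Lambda$, and this is at most $\lambda/2$ for large $N$. ∎

### A.6 Proof of Lemma 4.1

(i) A real customer leaves both systems simultaneously unless, while waiting, it abandons or its clock rings. The mean number of such exceptional customers up to time $T$ is at most $(\mu+\gamma)Tq_T$. Each causes at most two jumps of $\xi$. Each is present in exactly one system during a single interval, made of part of its waiting time and at most one exponential time. An interval of length $\ell$ meets at most $\ell+2$ closed rows. The fictitious customers contribute $O(1)$. This proves (i).

(ii) We may assume $\gamma\ge\mu$. Write $dn=(\lambda-\mu X-\alpha)dt+dM^n$, and let $O_k$ be the oscillation of $M^n$ on $[k,k+1]$. Each customer causes at most two jumps of $n$, so Doob's inequality gives $\sum_{k<T}\mathbb EO_k^2\le CNT$. Put $r=R-n$ and $r^*(t)=\sup_{[t-1,t]}r^+$, with $n=0$ at negative times.

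Suppose $Q(t)>0$ and $Y(t)>0$. The current period with $Q>0$ then began at some $s\in(t-1,t]$, and $X\ge n(s-)$ on $[s,t]$. Hence

$$Q(t)\le n(t)-n(s-)\le\mu r^*(t)+O_{\lfloor t\rfloor-1}+O_{\lfloor t\rfloor}. \tag{A.3}$$

In all other cases $X(t)$ equals $n(t)$ or $N$. So we always have

$$R-X(t)\le r^*(t). \tag{A.4}$$

Since $\alpha\le\gamma(n-X)$, the drift of $r$ is at most $-\gamma r+(\gamma-\mu)r^*$. Thus

$$r(t)\le Re^{-\gamma t}+(\gamma-\mu)\int_0^te^{-\gamma(t-u)}r^*(u)\,du+C\sum_{k\le t}e^{-\gamma(t-k)}O_k .$$

Choose $a\in(0,\gamma)$ with $e^a(\gamma-\mu)<\gamma-a$. Multiply by $e^{at}$ and take the supremum up to time $t$. The integral is absorbed by the left side, leaving

$$r^*(t)\le C\Big(Re^{-at}+\sum_{k\le t}e^{-a(t-k)}O_k\Big).$$

With (A.3), this proves the first bound.

When $n>N$ we have $I=0$, so $n-N=Q-Y$ and $\lambda-\mu X=\mu(Y-m)$. The drift of $((n-N)^+)^2$ is therefore at most

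$$-2\mu m(n-N)^++2\mu Q^2\mathbf 1_{Y>0}+2\mu N .$$

Integrating and using $Q\mathbf 1_{Y=0}\le(n-N)^+$ gives the second bound. ∎

### A.7 Proof of Theorem 4.2

Only the upper bound remains, and we may assume $\gamma\ge\mu$. Let $S=S_T\cap[1,T-1)$. For a process $g$ and $y\in[-1,1]$, put $\hat g(y)=T^{-1}\mathbb E\sum_{s\in S}g(s+y)$. Define

$$w=1-\frac{\mathbb E|S|}T,\qquad \varepsilon=\sup_y|\hat Z(y)|+\sup_y|\hat M(y)-\hat M(0)|+\frac NT .$$

Apply Lemma 3.3 to $S+y$. Bound the increments of $M$ by its oscillations on rows, using Doob's inequality and Lemma 4.1(i). This gives

$$\varepsilon\le\theta mw+C_\theta\Lambda+C\sqrt{q_T}+o(1). \tag{A.5}$$

By (2.2), $\hat Y(y)\le\hat Y(0)+2N/T$. Also $\hat Q(0)=0$ and $Y=m-Z-\xi+Q$. It follows that

$$0\le\hat Q(y)\le f(y):=\hat\xi(y)+d,\qquad\text{where }d=2\varepsilon-\hat\xi(0).$$

Since $\mathbb E\int_0^TX\le RT$,

$$m\le\frac1T\,\mathbb E\int_0^TY\le\hat Y(0)+\frac{2N}T\le m(1-w)+d .$$

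Hence $d\ge mw\ge0$.

By (4.1), $f-\hat M$ is absolutely continuous with derivative $\mu d-\mu f+\mu\hat Q-\hat\alpha$. This lies between $\mu d-\gamma f$ and $\mu d$. As $f(0)=2\varepsilon$, integration yields

$$e^{\gamma y}f(y)+\frac\mu\gamma(1-e^{\gamma y})\,d\le3\varepsilon\quad(y\le0),\qquad f(y)\le3\varepsilon+\mu d\quad(y\ge0).$$

Taking $y=-1$ gives $mw\le d\le C_2\varepsilon$, where $C_2$ depends only on $\mu$ and $\gamma$. Then $f\le C\varepsilon$ on $[-1,1]$. Choose $\theta\le1/(2C_2)$ in (A.5) to obtain

$$\sup_y\hat Q(y)\le C\Lambda+C\sqrt{q_T}+o(1).$$

Every $t\in[2,T-2]$ with $Y(t)>0$ is within distance one of $S$. Lemma 4.1(ii) controls the other times, by Cauchy–Schwarz on the two end intervals. Therefore

$$q_T\le\int_{-1}^1\hat Q+CN/m+o(1)\le C\Lambda+C\sqrt{q_T}+o(1).$$

Since $q_T<\infty$ and $\Lambda\ge1$, we get $\bar q\le C\Lambda$. ∎

### A.8 Proof of Theorem 4.3

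The lower bound is Theorem 4.1. Here $n^\infty$ uses the actual service times. We take $\gamma\le1$, and constants depend only on $B$ and $\rho$. Put

$$S=S_T,\qquad \bar w=\mathbb E(T-|S|),\qquad v_i=w_i\wedge1,\qquad \bar v=\mathbb E\sum_{0\le T_i<T}v_i .$$

Let $\xi_+(t)$ count the eventually served customers with $\sigma_i\le t-T_i<\sigma_i+w_i$. Let $\xi_-(t)$ count the lost customers with $D_i\le t-T_i<\sigma_i$. Then $\xi\ge\xi_+-\xi_-$, apart from fictitious customers, whose mean contribution to a sum over $S$ is $o(T)$.

By (2.2),

$$NT-\sum_{\text{served},\ T_i<T}\sigma_i\le\int_0^TY\le\sum_S(m-Z-\xi).$$

A lost customer contributes at most $\sigma_i+\mathbf 1_{D_i<1}$ to $\sum_S\xi_-$, and $\mathbb P(D_i\le v_i\mid w_i)\le\gamma v_i$. On taking expectations, the service times of lost customers cancel. Lemma 3.3 with $\theta=1/2$ gives

$$\tfrac12m\bar w+\mathbb E\sum_S\xi_+\le C\kappa T+\gamma\bar v+o(T). \tag{A.6}$$

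Let $b\ge b_0>0$ on $[z,z+4]$. Call a customer *regular* if each of the $\lceil z\rceil+5$ rows after its arrival row meets $S$. The number of arrivals in a row in excess of $2\lambda$ has bounded mean. So the mean number of irregular customers is at most $C(\lambda\bar w+T)+O(1)$.

For $t\in N^{-1}\mathbb Z$, consider the event

$$E_i(t)=\{D_i>w_i,\ \ t+N^{-1}-v_i<T_i+\sigma_i\le t\}.$$

On this event, customer $i$ is counted by $\xi_+$ throughout $[t,t+N^{-1})$. Let $p_i(t)$ be its probability given $\mathcal A$ and the marks of earlier customers. Successive conditioning gives

$$\mathbb E\exp\Big(\tfrac12\sum_ip_i(t)-\sum_i\mathbf 1_{E_i(t)}\Big)\le1 .$$

Over the $N$ grid points of a row, the largest positive part of this exponent therefore has mean at most $\log(N+1)$.

A regular customer has $w_i<2$, because a vacation starts in the next row. There is also a point $s\in S$ with $s-T_i\in[z+2,z+4]$. At the grid point $t=\lfloor Ns\rfloor/N$ we then have $p_i(t)\ge e^{-2}b_0(v_i-N^{-1})$. Summing over customers and using (A.6),

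$$\bar v\le C\Big(\mathbb E\sum_S\xi_++\lambda\bar w+T\log N\Big)+O(1)\le C\kappa T+C\gamma\bar v+o(T).$$

For small $\gamma$ this gives $\bar v\le C\kappa T+o(T)$. Finally,

$$Tq_T\le\mathbb E\sum_{0\le T_i<T}(w_i\wedge D_i)\le\max(1,\mathbb ED_1)\,\bar v.\qquad∎$$

### A.9 Proof of Theorem 5.1(i)

We take $\rho\ge1/2$, and constants do not depend on $\rho$. Consider a block of $K+1$ rows, written $[0,K+1]$ after a shift, with $\sqrt N\le K\le\lambda/\kappa-1$. Apply Lemma 3.4 to $A$ and $F^\infty$, and use Poisson tail bounds. With probability at least $1-CN^{-4}$, the following hold throughout the block:

- $|Z-Z(0)-\nabla\beta|\le\Gamma/K$ for some $\Gamma$-Lipschitz $\beta$, where $\Gamma\le C\phi_K$;
- $|Z|\le m$;
- $A(s,t]\ge\lambda(t-s)/2-C\log N$.

Work on this event, and put $\Xi=\sum_{k=0}^K\sup_{[k,k+1]}|\xi|$.

**A path that steps over idle periods.** Take the times $t_k^*$ of Lemma 3.2. Start from $t_K=t_K^*$ and define backwards

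$$s_k=\sup\{s\in[1,t_k]:I(s)=0\},\qquad t_{k-1}=\min(t^*_{k-1},\,s_k-1),$$

with $\sup\emptyset=1$. Stop at the first index $J$ with $s_J<2$. Since $t_1^*<2$, we have $J\ge1$. Put $f_k=t_k-s_k$, $\Theta=\sum_{k\ge J}f_k$, $d_k=t_k^*-t_k$ and $x_k=t_k^*-k$. Then

$$d_{k-1}=\big(d_k+f_k-(x_k-x_{k-1})\big)^+. \tag{A.7}$$

In particular $d_J+f_J\le\Theta$, so $J\le2+\Theta$.

While $I>0$, nobody waits and every completion starts a vacation. Let $k>J$. If $I(t_k)>0$, then $I(s_k-)=0$, and the number of vacation starts in $[s_k-1,t_k]$ is

$$Y(s_k-)+F(t_k)-F(s_k-)\ge N-n(t_k)+A(s_k,t_k].$$

The same lower bound holds if $I(t_k)=0$, by (2.1). For the last index, $U(s_J,t_J]=A(s_J,t_J]+n(s_J)-n(t_J)$. These intervals overlap only at endpoints, where almost surely at most one vacation starts. Hence

$$U(0,K+1]\ge\sum_{k>J}\big(m-Z(t_k)\big)+\tfrac12\lambda\Theta-C(m+K\log N+\Xi).$$

**The cost of leaving the target.** Let $[i,j]$ be a maximal run of indices greater than $J$ on which $d_k>0$. By (A.7),

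$$d_i+x_{j+1}-x_i=\Theta',\qquad\text{where }\Theta'=\sum_{k=i+1}^{j+1}f_k .$$

So the run has at most $2K\Theta'$ indices. On it, both $t_k-k$ and $t_k^*-k$ are nondecreasing and lie in $[p,p+\Theta']$, where $p=x_i-d_i$. Now

$$\sum_{k=i}^j\nabla\beta(t_k)=\beta(t_j)-\beta(t_i-1)-\sum_{k=i+1}^j\beta(t_{k-1},t_k-1],$$

which is within $3\Gamma\Theta'$ of $\beta(j+p)-\beta(i-1+p)$. The same holds for the $t_k^*$. The sums of $Z(t_k)$ and $Z(t_k^*)$ over the run thus differ by at most $C\Gamma\Theta'$. Adding the runs and restoring the indices $k\le J$ gives

$$U(0,K+1]\ge mK-\sum_{k=1}^KZ(t_k^*)+\big(\tfrac12\lambda-C\phi_K-Cm\big)\Theta-C(m+K\log N+\Xi).$$

**Choice of $K$.** Let $K$ be the least integer with $\phi_K\ge C_3m$, for a large constant $C_3$. Then $K\asymp m^2/(\lambda\kappa)$. If $\lambda/m=\mu\rho/(1-\rho)$ is large enough, then $K\le\lambda/\kappa-1$ and the coefficient of $\Theta$ is nonnegative. This defines $\rho_*$.

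For large $N$ we have $K\log N\le m$. The exceptional event changes expectations by at most a constant, by Cauchy–Schwarz. Lemma 3.2 therefore gives

$$\mathbb EU(0,K+1]\ge m(K+1)+m-C\,\mathbb E\Xi .$$

Sum over blocks and use Lemma 4.1(i):

$$\mathbb EU(T)\ge mT+\frac{mT}{K+1}-CTq_T-O(1).$$

On the other hand $U(T)\le\int_0^T(N-X)+N$, whose mean is at most $mT+CTq_T+o(T)$ by (A.2). Thus $\underline q\ge cm/K\ge c\kappa/(1-\rho)$. ∎

### A.10 Proof of Theorem 5.1(ii)

Constants may now depend on $\rho$. Fix $\varepsilon\le1/320$ with $20\varepsilon\lambda\le m/4$; it will be decreased at the end. Put $V=Q-I$ and $H=F-U$. At positive times, $H$ counts the completions that are followed immediately by another service. Thus $V\le0$ at jumps of $U$, and $V\ge0$ at jumps of $H$.

**Good blocks.** Cover the time axis by blocks of length $K=\lfloor c\varepsilon^2\lambda/\kappa\rfloor$, consecutive blocks overlapping in four rows. Choose $c$ so that $\Gamma\le\varepsilon\lambda$ in Lemma 3.4. Call a block *good* if, on that block:

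- the conclusion of Lemma 3.4 holds for $A$ and $F^\infty$, with functions $\beta_A$ and $\beta_F$;
- $|Z|\le m/4$;
- every interval of length $\ell\ge\kappa/\lambda$ contains at least $\lambda\ell/2$ completions, and at most $C\lambda\ell$ arrivals and completions.

Because $h\le\mu$, customers leave at total rate at most $\mu n$. So the process $n$ stochastically dominates an $M/M/\infty$ queue started empty. By (A.4), on any late enough block, the intensity $\mu X$ of $F$ stays in $[0.9\lambda,\mu N]$ with probability at least $1-N^{-4}$. Write $F$ as a time-changed Poisson process and apply Poisson tail bounds. It follows that each late enough block is good with probability at least $1-CN^{-4}$.

On such a good block, written $[0,K]$, define

$$G_1(t)=3\varepsilon\lambda t-\beta_A(t)+\beta_F(t)-U(t),\qquad G_2(t)=3\varepsilon\lambda t+\beta_A(t)-\beta_F(t-1)-H(t).$$

Between jumps, both increase at a rate in $[\varepsilon\lambda,5\varepsilon\lambda]$. We have $n=A-L-F$, and $F-F^\infty+L+\xi$ is constant. So (2.1) gives, up to additive constants and errors at most $C_\varepsilon\kappa$,

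$$\nabla G_1(t)=-V(t)+\xi(t),\qquad \nabla G_2(t)=V(t)+\nabla L(t)-\xi(t-1). \tag{A.8}$$

**The functional.** Put $G_j=G_1$ for odd $j$ and $G_j=G_2$ for even $j$. For $t\in[3,K]$ let

$$\psi(t)=\sup\Big\{\sum_{j=1}^J\big(G_j(u_j,t]-\kappa\big):\ J\ge0,\ \ t-2\le u_1\le\dots\le u_J\le t\Big\}.$$

With an upper limit on $J$, the supremum is attained, by upper semicontinuity. Take a maximiser and write $\ell_j=t-u_j$. Deleting the last term, or two consecutive terms, cannot increase the sum. Hence $5\varepsilon\lambda\ell_j\ge\kappa$ for all $j$, and

$$U(u_j,t]\le10\varepsilon\lambda\ell_j\quad(j\text{ odd}),\qquad H(u_j,t]\le10\varepsilon\lambda\ell_j\quad(j\text{ even}). \tag{A.9}$$

Since $U+H=F$, we get $\lambda\ell_{j+1}/2\le20\varepsilon\lambda\ell_j$, that is,

$$\ell_{j+1}\le40\varepsilon\,\ell_j. \tag{A.10}$$

This bounds $J$ independently of the imposed limit, which can therefore be dropped. It also shows that $0\le\psi\le20\varepsilon\lambda$. From now on take a maximiser with the fewest terms, and let $J(t)$ be their number.

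**The number of terms is bounded on average.** We use a covering argument of the kind used for fluctuations of ergodic averages [7]. Fix a row and an integer $i\ge1$. For $j\le2i$, let $E_j$ be the union of the intervals $(u_j,t]$ over the $t$ in that row with $J(t)\ge2i$. These sets decrease in $j$, and $|E_1|\le3$.

A union of such intervals is a countable subunion. Also, any finite family of intervals has a subfamily with the same union and overlap at most two. For odd $j$, (A.9) therefore gives $U(E_j)\le20\varepsilon\lambda|E_j|$. For even $j$ we have $U(u_j,t]\ge\lambda\ell_j/4$, and so $U(E_j)\ge\lambda|E_j|/8$. Thus $|E_j|\le160\varepsilon|E_{j-1}|\le|E_{j-1}|/2$ for even $j$. All the points $t$ considered lie in $E_{2i}$, which has measure at most $3\cdot2^{-i}$. Hence

$$\int_k^{k+1}J(t)\,dt\le C. \tag{A.11}$$

**Parity detects the queue.** We claim that

$$Q(t)\le V(t)\mathbf 1_{J\text{ odd}}+C_\varepsilon\kappa. \tag{A.12}$$

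Suppose $J$ is even and $Q(t)>0$. Let $s$ be the start of the current period with $Q>0$, so that $U(s,t]=0$. If $J\ge2$, then $s>u_J$, since otherwise (A.9) would leave too few completions in $(u_J,t]$. We may therefore append the point $\max(s,t-2)$. Maximality gives $\varepsilon\lambda\min(t-s,2)\le\kappa$. For large $N$ this means $t-s\le\kappa/(\varepsilon\lambda)$. All waiting customers arrived in $[s,t]$, so $Q(t)\le C_\varepsilon\kappa$.

If $J$ is odd and $I(t)>0$, the same argument with $H$ shows that the current period $[s,t]$ with $I>0$ has length at most $\kappa/(\varepsilon\lambda)$. Each idle server completed a service in $[s-1,t-1]$, so $I(t)\le C_\varepsilon\kappa$. In the remaining cases (A.12) is immediate.

**The drift inequality.** For $t\ge4$, the points $u_j-1$ are admissible for $\psi(t-1)$. Hence

$$\psi(t)-\psi(t-1)\le\sum_{j=1}^J\big(\nabla G_j(t)-\nabla G_j(u_j)\big).$$

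By (A.10), each $u_j>t-2$ can be moved slightly to the left. This would increase the sum defining $\psi(t)$ unless $G_j$ jumps at $u_j$. Therefore $V(u_j)\le0$ for odd $j$ and $V(u_j)\ge0$ for even $j$, except possibly for $j=1$ when $u_1=t-2$.

In that exceptional case $U(t-2,t]\le20\varepsilon\lambda$. So $I$ vanishes at some $s\in[t-1,t]$, and $N-n(s)\le Y(s)\le m/4$. The event $\mathcal B_t=\{\sup_{[t-1,t]}\xi\ge m/2\}$ then occurs.

Combining these facts with (A.8) and (A.12) gives

$$Q(t)\le\psi(t-1)-\psi(t)+C_\varepsilon\kappa\,(1+J(t))+P(t)+\Omega(t)+Q(t-2)\mathbf 1_{\mathcal B_t}. \tag{A.13}$$

Here $P(t)=\sup_{t-2\le u\le t}\xi(u,t]$ comes from $j=1$. The term $\Omega(t)$ comes from $j\ge2$. It is the sum over $i\ge1$ of the numbers of jumps of $\xi$ and $L$ in $(t-2(40\varepsilon)^i,t]$ and in the translate of this interval by $-1$.

**Averaging.** Integrate (A.13) over the part $[4,K]$ of each good block, take expectations and divide by $T$. The terms contribute as follows.

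- The $\psi$ terms telescope to at most $20\varepsilon\lambda\le C_\varepsilon\kappa K$ per block. By (A.11), they and the $J$ term contribute at most $C_\varepsilon\kappa$.
- By Lemma 4.1(i), $\Omega$ contributes at most $C\varepsilon q_T+o(1)$, with $C$ independent of $\varepsilon$.
- By Lemma 4.1(i), the time average of $\mathbb P(\mathcal B_t)$ is at most $Cq_T/N+o(1)$. By Lemma 4.1(ii) and Cauchy–Schwarz, the last term contributes at most $C\sqrt{q_T}+C+o(1)$. In the same way, the blocks that are not good contribute at most $C+o(1)$ to $q_T$.

It remains to bound $P$. Solve (4.1) as $\xi=\xi_1+\xi_2$, where

$$\xi_1(t)=\int_0^te^{-\mu(t-s)}(\mu Q-\alpha)(s)\,ds,\qquad \xi_2(t)=e^{-\mu t}\xi(0)+\int_0^te^{-\mu(t-s)}dM(s).$$

Since $0\le\mu Q-\alpha\le\mu Q$, for $u\in[t-2,t]$ we have

$$\xi_1(u,t]\le\mu\int_{t-2}^te^{-\mu(t-s)}Q(s)\,ds .$$

By Doob's inequality and Lemma 4.1(i), the time average of $\mathbb E\sup_{[t-2,t]}|\xi_2|$ is at most $C\sqrt{q_T}+o(1)$. So $P$ contributes at most $(1-e^{-2\mu})q_T+C\sqrt{q_T}+o(1)$. Altogether,

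$$q_T\le(1-e^{-2\mu}+C\varepsilon)\,q_T+C\sqrt{q_T}+C_\varepsilon\kappa+o(1).$$

Choosing $\varepsilon$ with $C\varepsilon\le e^{-2\mu}/2$ gives $\bar q\le C_\rho\kappa$. ∎
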